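# On calm descriptions of the lower level in convex bilevel programming

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C30, 90C33, 49J53.

*Key words and phrases.* Bilevel programming, partial calmness, weak sharp minima, auxiliary variables, lower bound, discrete obstacle problem.

**Abstract**

Henrion and Surowiec showed that the value function constraint qualification typically fails for a convex lower level problem with a fixed feasible set. We ask whether it can be restored by describing the same solution mapping through another smooth convex program. This program may have moving constraints and auxiliary variables, but must have a Slater point and inner semicontinuous solutions.

For $C^3$ data satisfying LICQ and the strong second-order condition, one auxiliary variable always suffices locally. None is needed if a reduced Hessian attached to the $\ell\ge2$ weakly active constraints has condition number below $\big((\sqrt\ell+1)/(\sqrt\ell-1)\big)^2$. This constant is optimal for every prime power $\ell\equiv1\pmod 4$.

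Our main result is a lower bound. For the obstacle problem of a beam with $m$ nodes, every such program with $k$ auxiliary variables and $p$ constraints that satisfies the qualification at the rest position obeys $(p+1)^k\ge(14/13)^{\lfloor (m+2)/8\rfloor}$.

## 1 Introduction

A bilevel program with convex lower level has the form

$$\min\{F(x,y)\mid y\in S(x)\},\qquad S(x):=\arg\min_y\{f(x,y)\mid g(y)\le0\},\tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $f(x,\cdot)$ and the components of $g$ are convex. It is *partially calm* at a local solution if the optimality gap of the lower level is an exact penalty there [17].

Henrion and Surowiec [4] introduced a value function constraint qualification (VFCQ) which yields partial calmness for all Lipschitz objectives $F$. They proved that it fails at regular lower level solutions which are neither vertices nor unconstrained minimizers [4, Th. 3.12]. They also showed that partial calmness fails in a control problem for a string above an obstacle [4, Prop. 4.1].

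Problem (1) depends on $f$ and $g$ only through $S$, whereas the gap depends on how $S$ is described. The string illustrates the difference. Its state also solves a linear program with $x$ in the right-hand side [2], and such lower levels are partially calm [17, 11]. This raises the question of how far the negative results of [4] extend to *all* smooth convex descriptions of $S$. The question differs from that of [18, 8], where the lower level is kept and its optimality conditions are added to the upper level.

We work under the regularity assumptions of Section 2. Section 3 reduces the question to linear programs, decides when auxiliary variables can be avoided, and shows that one always suffices. Section 4 shows that the price can be exponential. For a beam with $m$ nodes and one auxiliary variable, the least number of constraints lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. Polynomially many constraints require $\Omega(m/\log m)$ auxiliary variables.

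The closest earlier work concerns linear programs.

- Complementarity problems solvable by one linear program in the original variables go back to Mangasarian [10]. They are tied to the $n$-step vectors of Pang and Chandrasekaran [15], which need not exist for positive definite matrices [12, 9]. The linear part of Theorem 3.4 is essentially contained in this theory.
- Inverse parametric optimization represents continuous piecewise affine maps with one auxiliary variable by convex liftings [3, 13]. We use this idea in Theorem 3.6. Extending all walls between the pieces to hyperplanes would give $2^{O(m^2)}$ constraints for the beam.
- Virtual extended formulations [5, 1] measure the size of related linear programs without a separate restriction on the number of variables.

To our knowledge, the passage to nonlinear descriptions, the exact condition number threshold and the bounds on the number of constraints are new.

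## 2 Basic Concepts and Notation

Norms are Euclidean unless indicated. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $z_\pm\ge0$ for the positive and negative parts of $z$. Positive definite matrices are symmetric, and $\kappa(A)$ is the ratio of the extreme eigenvalues of $A$. Vectors indexed by a subset are extended by zero.

The following is a standard consequence of duality and Hoffman's error bound [6].

**Proposition 2.1.** *Suppose that $\min\{\langle c,\xi\rangle\mid E\xi\le\beta\}$ has a nonempty solution set $\Sigma(\beta)$ for every $\beta$, with value $\psi(\beta)$. Then there is $L$ such that $\psi$ is $L$-Lipschitz and*

$$d(\xi,\Sigma(\beta'))\le L\big(\langle c,\xi\rangle-\psi(\beta)+\|\beta-\beta'\|\big)\qquad\text{whenever }E\xi\le\beta .$$

We fix $(\bar x,\bar y)\in\operatorname{gr}S$ and make these **standing assumptions**:

- The functions $f$ and $g$ are $C^3$.
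- The active constraint gradients at $\bar y$ are linearly independent (LICQ).
- The Hessian $H$ in $y$ of the Lagrangian is positive definite on the common kernel of the gradients with positive multiplier (SSOSC).

By [16, Th. 4.1] and convexity, $S$ is then single-valued and Lipschitz near $\bar x$. The parameterization is *ample* if the $m\times n$ matrix $\nabla^2_{yx}f(\bar x,\bar y)$ is surjective.

**Definition 2.2.** *A **description** of $S$ with $k$ auxiliary variables and $p$ constraints is a program*

$$\min_{\zeta=(y,u)\in V}\{\hat f(x,\zeta)\mid \hat g_j(x,\zeta)\le0\quad(j=1,\dots,p)\},\qquad x\in U.$$

*Here $U$ is a neighborhood of $\bar x$, and $V\subseteq\mathbb R^m\times\mathbb R^k$ is an open convex neighborhood of a point $\bar\zeta=(\bar y,\bar u)$. The data are $C^1$ and convex in $\zeta$. Denoting the solution mapping by $\hat S$, we require:*

1. *There is $\zeta^\circ\in V$ with $\hat g(\bar x,\zeta^\circ)<0$.*
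2. *For $x\in U$, the set $\hat S(x)$ is nonempty and all its elements satisfy $y=S(x)$.*
3. *$\bar\zeta\in\hat S(\bar x)$, and $d(\bar\zeta,\hat S(x))\to0$ as $x\to\bar x$.*

Conditions 1 and 3 are the Slater and inner semicontinuity conditions which accompany partial calmness in [4, Th. 3.1]. Without condition 1, one could shrink the feasible set to $\{S(x)\}$.

We denote by $\gamma(x,\zeta)$ the *gap*, that is, $\hat f(x,\zeta)$ minus the optimal value at $x$.

**Definition 2.3.** *Each inequality below is required, with some constant $L$, for all feasible $(x,\zeta)$ near $(\bar x,\bar\zeta)$. A description is*

- ***calm** if $\|y-S(x)\|\le L\gamma(x,\zeta)$;*
- ***sharp** if $d(\zeta,\hat S(x))\le L\gamma(x,\zeta)$;*
- ***Hölder sharp** if its data are $C^2$ and $d(\zeta,\hat S(x))\le L\gamma(x,\zeta)^\theta$ for some $\theta>1/2$.*

Sharpness is the uniformly weak sharp minimum property of [17]. VFCQ is the weaker estimate $d((x,\zeta),\operatorname{gr}\hat S)\le L\gamma(x,\zeta)$. Since $S$ is Lipschitz,

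$$\text{sharp}\ \Longrightarrow\ \text{VFCQ}\ \Longrightarrow\ \text{calm}.$$

Our constructions are sharp, and our lower bounds hold for calm descriptions. Both therefore apply to VFCQ.

**Proposition 2.4.** *A description is calm if and only if the following holds for every locally Lipschitz $F$ for which $(\bar x,\bar y)$ solves (1) locally: for some $L$, the partial calmness inequality $F(x,y)-F(\bar x,\bar y)+L\gamma(x,\zeta)\ge0$ is valid at all feasible points near $(\bar x,\bar\zeta)$.*

*Proof.* Calmness gives the inequality because $F(x,S(x))\ge F(\bar x,\bar y)$ and $F$ is Lipschitz. For the converse take $F(x,y)=-\|y-S(x)\|$ near $(\bar x,\bar y)$. □

For a positive definite $A\in\mathbb R^{\ell\times\ell}$, let

$$S_A(a):=\arg\min\{\tfrac12\langle s,As\rangle-\langle a,s\rangle\mid s\ge0\}.\tag{2}$$

Thus $s=S_A(a)$ means that $s$ and $w=As-a$ are nonnegative and have disjoint supports. The map $S_A$ is positively homogeneous and Lipschitz.

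**Definition 2.5.** *A **linear description** of $S_A$ is a program*

$$\min_{s\in\mathbb R^\ell,\,u\in\mathbb R^k}\{\langle c,s\rangle+\langle c',u\rangle\mid Es+E'u\le Da\}\tag{3}$$

*which is solvable for every $a\in\mathbb R^\ell$ and all of whose solutions satisfy $s=S_A(a)$. It is **strictly feasible** if $Es+E'u<0$ is solvable.*

**Definition 2.6** ([15]). *A vector $c$ is a **step vector** (or $n$-step vector) of $A$ if $A_{JJ}^{-1}c_J>0$ for every nonempty index set $J$.*

The step vectors of $A$ are positive and form a convex set.

## 3 A comparison of convex and linear descriptions

### 3.1 Reduction to an obstacle problem

Split the active indices at $\bar y$ into $I_+$, where the multiplier is positive, and $I_0$, where it vanishes. Put $\ell:=\#I_0$ and $G:=\nabla g_{I_0}(\bar y)$. Let the columns of $Z$ be a basis of $\ker\nabla g_{I_+}(\bar y)$, and define

$$R:=Z(Z^THZ)^{-1}Z^T,\qquad A:=(GRG^T)^{-1}.$$

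By LICQ and SSOSC, this *reduced matrix* $A$ exists and is positive definite. For problem (2) at the origin it is the given matrix $A$. If $\ell=0$, we regard the empty program as its linear description.

**Lemma 3.1.** *There are $C^2$ functions $s,a$ with values in $\mathbb R^\ell$ and $\nu$ with values in $\mathbb R^{m-\ell}$ such that, near $(\bar x,\bar y)$,*

$$y=S(x)\iff s(x,y)=S_A(a(x,y))\ \text{ and }\ \nu(x,y)=0.\tag{4}$$

*At $(\bar x,\bar y)$ these functions vanish, $\nabla_y(s,\nu)$ is nonsingular and $\nabla_ya=0$. If the parameterization is ample, then $\nabla_xa$ is surjective there.*

*Proof.* By the implicit function theorem, the system

$$\nabla_yf(x,y)+\sum_{i\in I_+}\lambda_i\nabla g_i(y)+\sum_{i\in I_0}\mu_i\nabla g_i(y)=0,\qquad g_{I_+}(y)=0$$

determines $\lambda$ and $y=Y(x,\mu)$ as $C^2$ functions near $(\bar x,0)$. Put $W:=-g_{I_0}\circ Y$. At $(\bar x,0)$ we have

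$$\nabla_\mu Y=-RG^T,\qquad\nabla_\mu W=A^{-1},\qquad\nabla_xW=GR\,\nabla^2_{yx}f .$$

The KKT conditions are necessary and sufficient, and the multipliers are continuous by LICQ. Hence, locally, $y=S(x)$ holds exactly if $y=Y(x,\mu)$ for a small $\mu$ with $0\le\mu\perp W(x,\mu)\ge0$.

Choose $Q$ such that $(\nabla_\mu Y,\,Q)$ is nonsingular. The equation $y=Y(x,\mu)+Q\nu$ defines $C^2$ functions $\mu(x,y)$ and $\nu(x,y)$. Set $s:=W(x,\mu(x,y))$ and $a:=As-\mu$. This gives (4). At the reference point, $\nabla_ys=A^{-1}\nabla_y\mu$, $\nabla_ya=0$ and $\nabla_xa=AGR\,\nabla^2_{yx}f$. Since $GR$ is surjective, the assertions follow. □

**Theorem 3.2.**

1. *Let the parameterization be ample. If $S$ has a calm or Hölder sharp description with $k$ auxiliary variables and $p$ constraints, then $S_A$ has a linear description with $k$ auxiliary variables and at most $p$ constraints.*
2. *If $S_A$ has a strictly feasible linear description with $k$ auxiliary variables and $p$ constraints, then $S$ has a sharp description with $C^2$ data, $k$ auxiliary variables and $p+m-\ell$ constraints.*

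*Proof.* Derivatives without arguments are taken at the reference point.

1\. Let $d\in\mathbb R^n$. The difference quotients of $S$ in direction $d$ are bounded. By (4), each cluster point $v$ satisfies

$$\nabla s\,(d,v)=S_A(\nabla_xa\,d),\qquad\nabla\nu\,(d,v)=0.\tag{5}$$

These equations determine $v$, so $S'(\bar x;d)=v$ exists. Consider the linear program

$$\min_\eta\{\nabla\hat f\,(d,\eta)\mid\nabla\hat g_j\,(d,\eta)\le0\ \text{ for all active }j\}.\tag{6}$$

By convexity, $\eta^\circ:=\zeta^\circ-\bar\zeta$ satisfies $\nabla_\zeta\hat g_j\,\eta^\circ<0$ for active $j$. Hence (6) is feasible. Its dual feasible points are the Lagrange multipliers at $\bar\zeta$, which exist by the Slater condition. So (6) is solvable.

Let $\eta$ be any solution. We claim that its $y$-part is $S'(\bar x;d)$. Let $\mathcal L$ be the Lagrangian of the description, formed with a dual solution of (6). Then $\nabla\hat f\,(d,\eta)=\nabla_x\mathcal L\,d$, and $\bar\zeta$ minimizes $\mathcal L(\bar x,\cdot)$.

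For small $t>0$ put $x_t:=\bar x+td$. There is $\omega(t)=o(t)$ such that $\zeta_t:=\bar\zeta+t\eta+\omega(t)\eta^\circ$ is feasible at $x_t$. Let $\zeta_t'\in\hat S(x_t)$ be nearest to $\bar\zeta$, so that $r_t:=\|\zeta'_t-\bar\zeta\|\to0$. Then

$$\begin{aligned}\hat f(x_t,\zeta_t')&\ge\mathcal L(x_t,\zeta'_t)=\mathcal L(\bar x,\zeta_t')+t\nabla_x\mathcal L\,d+o(t)\\&\ge\hat f(\bar x,\bar\zeta)+t\nabla\hat f\,(d,\eta)+o(t)=\hat f(x_t,\zeta_t)+o(t).\end{aligned}$$

Thus $\gamma(x_t,\zeta_t)=o(t)$. For a calm description, the $y$-part of $\zeta_t$ is therefore $S(x_t)+o(t)$, which proves the claim.

In the Hölder sharp case we can take $\omega(t)=O(t^2)$, and the same computation gives $\gamma(x_t,\zeta_t)\le Ct(t+r_t)$. Consequently,

$$r_t\le\|\zeta_t-\bar\zeta\|+d(\zeta_t,\hat S(x_t))\le C't+C'\sqrt{t(t+r_t)} .$$

This forces $r_t=O(t)$. Hence $d(\zeta_t,\hat S(x_t))=O(t^{2\theta})=o(t)$, and the claim follows again.

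Now let $X$ be a right inverse of $\nabla_xa$ and put $d=Xa'$. In (6), replace the $y$-part of $\eta$ by the solution $v$ of $\nabla s\,(d,v)=s'$, $\nabla\nu\,(d,v)=0$, which is linear in $(a',s')$. By (5), this restriction retains all solutions of (6), and they satisfy $s'=S_A(a')$. Dropping the part of the objective that depends only on $a'$ gives a linear description.

2\. Add variables $\nu\in\mathbb R^{m-\ell}$ to (3), with constraints $\nu\ge0$ and cost $\langle e,\nu\rangle$. Write the result as

$$\min\{\langle\tilde c,\xi\rangle\mid\tilde E\xi\le\tilde Da\},\qquad\xi=(s,\nu,u).$$

It is strictly feasible and dual feasible, so Proposition 2.1 applies to $\tilde c$ and $\tilde E$. Substitute the functions of Lemma 3.1 for $s,\nu,a$, and put

$$\Gamma(x,y):=\langle s,As-a\rangle+\|\nu\|^2 .$$

This function vanishes on $\operatorname{gr}S$. At $(\bar x,\bar y)$ its gradient is zero, and its Hessian in $y$ is the positive definite matrix $2(\nabla_ys)^TA\nabla_ys+2(\nabla_y\nu)^T\nabla_y\nu$. Define

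$$\beta(x,y):=\tilde Da-K\Gamma e,\qquad\hat f:=\langle\tilde c,\xi\rangle+K\Gamma,\qquad\hat g:=\tilde E\xi-\beta,\qquad\bar u:=0 .$$

Fix $K$ so large that $\hat f$ and all $\hat g_j$ are convex in $(y,u)$ for $(x,y)$ near $(\bar x,\bar y)$. We have $\hat g(\bar x,\bar\zeta)=0$, and $\nabla_\zeta\hat g$ is $\tilde E$ times a nonsingular matrix. So there are Slater points arbitrarily near $\bar\zeta$.

Enlarge the constant $L$ of Proposition 2.1 so that the local inverse of $(y,u)\mapsto\xi$ is $L$-Lipschitz for all $x$ near $\bar x$. Put $\varepsilon:=1/(4L^2(L+1))$. Choose a small ball $B$ around $\bar y$ and a neighborhood $U$ with $S(U)\subseteq B$, such that $\beta$ and $K\Gamma$ are $\varepsilon$-Lipschitz in $y\in B$ for $x\in U$. Let $V:=B\times\mathbb R^k$.

Fix $x\in U$, and put $y^*:=S(x)$ and $\beta^*:=\beta(x,y^*)=\tilde Da(x,y^*)$. By (4), every element of $\Sigma(\beta^*)$ corresponds to a feasible point $\zeta^*=(y^*,u^*)$ with $\hat f(x,\zeta^*)=\psi(\beta^*)$.

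Let $\zeta=(y,u)$ be feasible, and put $\Delta:=\langle\tilde c,\xi\rangle-\psi(\beta(x,y))\ge0$. Proposition 2.1 provides such a point $\zeta^*$ with $\|\zeta-\zeta^*\|\le L^2(\Delta+\varepsilon\|y-y^*\|)$. Hence $\|\zeta-\zeta^*\|\le2L^2\Delta$, and

$$\hat f(x,\zeta)-\psi(\beta^*)\ge\Delta-(L+1)\varepsilon\|y-y^*\|\ge\frac\Delta2\ge\frac{\|\zeta-\zeta^*\|}{4L^2}.$$

So the points $\zeta^*$ are exactly the solutions, and the description is sharp. Condition 3 of Definition 2.2 follows from $0\in\Sigma(0)$ and Proposition 2.1. □

### 3.2 Descriptions without auxiliary variables

We call a nonzero vector of the form $S_A(a')+S_A(a'')-S_A(a'+a'')$ a *defect* of $A$. Positive multiples of defects are defects.

**Lemma 3.3.**

1. *The value function $\psi$ of a linear description satisfies*
$$S_A(a')+S_A(a'')\ne S_A(a'+a'')\ \Longrightarrow\ \psi(a')+\psi(a'')>\psi(a'+a'').\tag{7}$$
2. *For $i\in J$, the vector $\delta=A_{JJ}^{-1}e_i$ is a defect.*

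*Proof.* 1. The sum of solutions for $a'$ and $a''$ is feasible for $a'+a''$. It is not optimal, because its $s$-part differs from $S_A(a'+a'')$.

2\. Put $a':=A\delta_+-((A\delta)_+-e_i)$ and $a'':=-e_i$. Then $a'+a''=A\delta_--(A\delta)_-$. The vectors $(A\delta)_+-e_i$ and $(A\delta)_-$ are nonnegative and vanish on $J$. Hence $S_A(a')=\delta_+$, $S_A(a'')=0$ and $S_A(a'+a'')=\delta_-$. □

**Theorem 3.4.** *If the reduced matrix has a step vector, then $S$ has a sharp description with $m+\ell$ constraints and no auxiliary variables. If it has none and the parameterization is ample, then no description without auxiliary variables is calm or Hölder sharp.*

*Proof.* Let $c$ be a step vector. We show that

$$\min\{\langle c,s\rangle\mid s\ge0,\ As\ge a\}\tag{8}$$

is a linear description. Let $J$ be the support of $S_A(a)$, and put

$$\xi:=A_{JJ}^{-1}c_J,\qquad\omega:=c-A\xi.\tag{9}$$

Then $\xi_J>0$ and $\omega_J=0$. For $i\notin J$ and $J':=J\cup\{i\}$, block elimination shows that $\omega_i$ is a positive multiple of $(A_{J'J'}^{-1}c_{J'})_i$. So $\omega_i>0$. Every feasible $s$ satisfies

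$$\langle c,s\rangle=\langle\xi,a\rangle+\langle\xi,As-a\rangle+\langle\omega,s\rangle\ge\langle\xi,a\rangle .$$

Equality holds exactly if $(As-a)_J=0$ and $s$ vanishes off $J$, that is, if $s=S_A(a)$. The point $A^{-1}c$ shows strict feasibility, and Theorem 3.2 applies.

Conversely, a calm or Hölder sharp description with $k=0$ yields a program (3) with $k=0$, for which $\psi=\langle c,S_A(\cdot)\rangle$. By Lemma 3.3, $\langle c,A_{JJ}^{-1}e_i\rangle>0$ for all $i\in J$. Thus $c$ is a step vector. □

If the off-diagonal entries of $A$ are nonpositive, as for the string in [4], then $A_{JJ}^{-1}\ge0$ and $e$ is a step vector. The next theorem needs no sign condition.

**Theorem 3.5.** *Let $\ell\ge2$ and*

$$\kappa_\ell:=\left(\frac{\sqrt\ell+1}{\sqrt\ell-1}\right)^2 .$$

*Every positive definite $A\in\mathbb R^{\ell\times\ell}$ with $\kappa(A)<\kappa_\ell$ has a step vector. If $\ell\equiv1\pmod4$ is a prime power, then some positive definite $A\in\mathbb R^{\ell\times\ell}$ with $\kappa(A)=\kappa_\ell$ has none.*

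*Proof.* Let $\kappa:=\kappa(A)<\kappa_\ell$, and scale $A$ to have its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $T:=(A+I)^{-1}(A-I)$ satisfies

$$\|T\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<\frac1{\sqrt\ell}.$$

Put $c:=(A+I)e$. For a nonempty $J$, define $\xi,\omega$ by (9), and set $v:=(\xi+\omega)/2$ and $v':=(\xi-\omega)/2$. Since $\xi$ and $\omega$ have disjoint supports and $c\neq0$, we have $\|v'\|=\|v\|>0$. The identity $A\xi+\omega=c$ reads $e-v=Tv'$. Hence $\|e-v\|^2<\|v\|^2/\ell$.

If some $v_i\le0$, then $\langle e,v\rangle\le\sqrt{\ell-1}\,\|v\|$, and

$$\|e-v\|^2-\frac{\|v\|^2}\ell\ge\Big(\sqrt{\tfrac{\ell-1}\ell}\,\|v\|-\sqrt\ell\Big)^2\ge0 .$$

This is a contradiction. So $\xi_J=2v_J>0$, and $c$ is a step vector.

For the second assertion, let $\chi$ be the quadratic character of the field with $\ell$ elements. Paley's matrix $Q=(\chi(i-j))_{i,j}$ is symmetric and satisfies $Qe=0$ and $Q^2=\ell I-ee^T$ [14]. Its trace is zero. Hence

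$$A:=(\ell+1)I+2Q$$

has the eigenvalues $(\sqrt\ell\pm1)^2$ and $\ell+1$, so $\kappa(A)=\kappa_\ell$.

If $A$ had a step vector, averaging over the translations of the field would show that $e$ is one. Let $J$ be the set of squares, including $0$. The indicator vector of the nonzero squares is $z=(e-e_0+Qe_0)/2$, and

$$Az=(\ell+1)z-Qe_0+\ell e_0-e$$

equals $\ell-1$ on $J$. Thus $A_{JJ}^{-1}e_J=z_J/(\ell-1)$. This vector vanishes at the index $0$, a contradiction. □

### 3.3 Descriptions with one auxiliary variable

**Theorem 3.6.** *Let $A\in\mathbb R^{\ell\times\ell}$ be positive definite, with $\ell\ge1$ and $\kappa:=\kappa(A)$. There is a maximum $\Phi(a,s)$ of at most $(14\ell\kappa)^{11\ell}$ linear forms such that $S_A(a)$ is the unique minimizer of $\Phi(a,\cdot)$ for every $a$.*

*If $A$ is the reduced matrix, then $S$ has a sharp description with one auxiliary variable and at most $(14\ell\kappa)^{11\ell}+m$ constraints.*

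*Proof.* The second assertion follows by applying Theorem 3.2 to $\min\{u\mid u\ge\Phi(a,s)\}$.

For a finite set $\mathcal V\subset\mathbb R^\ell$, put $h(a):=\max_{v\in\mathcal V}\langle v,a\rangle$. Call $\mathcal V$ *adapted* to $A$ if $S_A$ agrees with a linear map $M_v$ on each cone $\{a\mid\langle v,a\rangle=h(a)\}$. In that case, Hoffman's bound and the Lipschitz continuity of $S_A$ give $L$ with

$$\|S_A(a)-M_va\|_\infty\le L(h(a)-\langle v,a\rangle)\qquad\text{for all }a\text{ and }v .$$

Therefore

$$\Phi(a,s):=\max_{v\in\mathcal V}\big(L\langle v,a\rangle+\|s-M_va\|_\infty\big)=Lh(a)+\|s-S_A(a)\|_\infty .$$

This is a maximum of $2\ell\,\#\mathcal V$ linear forms.

Put $N:=14\ell\kappa$. We show by induction on $d\le\ell$ that every symmetric matrix $A$ of order $d$ with spectrum in $[1/\kappa,1]$ has an adapted set with at most $(2N^{10})^d$ elements. After scaling this suffices, since $2\ell\,2^\ell\le N^\ell$. The case $d=0$ is trivial.

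*Step 1: cones on which the order drops.* The map $z\mapsto a(z):=Az_+-z_-$ is a positively homogeneous bijection, with $S_A(a(z))=z_+$. It is $2$-Lipschitz. Its inverse $a\mapsto a+(I-A)S_A(a)$ is $3\kappa$-Lipschitz.

For $z\in\mathbb Z^d$, call an entry *large* if $|z_i|>6\ell\kappa$, and let $j(z)$ be the number of large entries. If $j(z)\ge1$, the closed ball of radius $2\ell$ around $a(z)$ misses the origin. It generates a circular cone, which can be written as

$$K_z=\{a\mid\langle v_z,a\rangle\ge\|a\|\}.$$

On $K_z$ the large positive entries enforce $(As-a)_i=0$, and the large negative entries enforce $s_i=0$, where $s=S_A(a)$. Eliminating these variables shows that, on $K_z$, the vector $S_A(a)$ is a fixed linear function of $a$ and $S_{A_z}(P_za)$. Here $P_z$ is linear and $A_z$ has order $d-j(z)$. As a Schur complement in a principal submatrix of $A$, the matrix $A_z$ again has its spectrum in $[1/\kappa,1]$.

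*Step 2: a small covering.* Let $\mathcal Z$ consist of all $z\in\mathbb Z^d$ with

$$j(z)\ge1,\qquad\#\operatorname{supp}z\le2j(z),\qquad\prod_{z_i\ne0}|z_i|\le N^{4j(z)} .$$

Since $\sum_{t\in\mathbb Z\setminus\{0\}}t^{-2}<4$, the number of $z\in\mathcal Z$ with $j(z)=j$ is at most

$$N^{8j}\sum_{\#\operatorname{supp}z\le2j}\ \prod_{z_i\neq0}z_i^{-2}\le N^{8j}(1+4d)^{2j}\le N^{10j}.\tag{10}$$

We claim that the interiors of the cones $K_z$, $z\in\mathcal Z$, cover $\mathbb R^d\setminus\{0\}$. Let $\|z'\|_\infty=1$, and put $n_t:=\#\{i:|z_i'|\ge N^{-t}\}$ for $t=0,1,\dots$ Let $\tau$ be the first index with $n_{\tau+1}\le2n_\tau$. Round $z'':=\frac12N^{\tau+1}z'$ to a nearest integer vector $z$.

Then $j(z)\ge n_\tau\ge1$ and $\#\operatorname{supp}z\le n_{\tau+1}\le2n_\tau$. An entry that is first counted in $n_t$, $t\le\tau+1$, satisfies $|z_i|\le N^{\tau+2-t}$. The numbers $n_t$ at least double up to $t=\tau$, so

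$$\prod_{z_i\ne0}|z_i|\le N^{n_0+\dots+n_{\tau+1}}\le N^{4n_\tau}.$$

Thus $z\in\mathcal Z$. Moreover $\|a(z'')-a(z)\|\le\sqrt d<2\ell$, which proves the claim. By compactness there is $\eta>0$ with

$$\max_{z\in\mathcal Z}\langle v_z,a\rangle\ge(1+2\eta)\|a\|\qquad\text{for all }a.\tag{11}$$

*Step 3: gluing.* By induction, choose sets $\mathcal V_z$ adapted to $A_z$. Put

$$\mathcal V:=\{v_z+\varepsilon P_z^Tv'\mid z\in\mathcal Z,\ v'\in\mathcal V_z\},$$

where $\varepsilon>0$ is so small that always $\varepsilon\|P_z^Tv'\|\le\eta$.

Suppose that $v_z+\varepsilon P_z^Tv'$ attains the maximum $h(a)$. By (11), $\langle v_z,a\rangle\ge\|a\|$, so $a\in K_z$. Also, $v'$ maximizes $\langle\cdot,P_za\rangle$ over $\mathcal V_z$. By Step 1, $S_A(a)$ is then given by a linear map that depends only on $z$ and $v'$. So $\mathcal V$ is adapted, and (10) yields

$$\#\mathcal V\le\sum_{j=1}^dN^{10j}(2N^{10})^{d-j}\le(2N^{10})^d.\qquad\square$$

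## 4 A discrete obstacle problem

We replace the string of [4, Sect. 4] by a clamped beam above the zero level. The state under the force $x\in\mathbb R^m$ is

$$S(x)=\arg\min\{\tfrac12\langle y,A_my\rangle-\langle x,y\rangle\mid y\ge0\},\qquad
A_m=\begin{pmatrix}6&-4&1&&\\-4&6&-4&\ddots&\\1&-4&\ddots&\ddots&1\\&\ddots&\ddots&6&-4\\&&1&-4&6\end{pmatrix}.\tag{12}$$

The matrix $A_m$ is the square of the three-point Laplacian plus $e_1e_1^T+e_me_m^T$. Its spectrum lies in $[16(m+1)^{-4},16]$, so $\kappa(A_m)\le(m+1)^4$. The standing assumptions hold at every point of the graph, and the parameterization is ample.

**Proposition 4.1.** *The matrix $A_6$ has no step vector.*

*Proof.* Otherwise, by reflection symmetry and convexity, it has one of the form $c=(c_1,c_2,c_3,c_3,c_2,c_1)>0$. Multiplication by $A_6$ shows that each vector $\delta$ in the following table is a positive multiple of $(A_6)_{JJ}^{-1}e_i$.

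| $J$ | $i$ | $\delta$ | $\langle c,\delta\rangle$ |
|---|---|---|---|
| $\{1,3,4,5,6\}$ | 1 | $(21,0,-10,-12,-9,-4)$ | $17c_1-9c_2-22c_3$ |
| $\{2,4,5,6\}$ | 2 | $(0,5,0,-2,-2,-1)$ | $-c_1+3c_2-2c_3$ |
| $\{1,3,5,6\}$ | 3 | $(-5,0,30,0,-9,-6)$ | $-11c_1-9c_2+30c_3$ |

The entries of the last column must therefore be positive. Adding them with weights $1,6,1$ gives $-4c_3>0$, a contradiction. □

The next theorem shows that the costs of uncoupled obstructions of this kind multiply. It holds for the general problem (1) under the standing assumptions.

**Theorem 4.2.** *Let the parameterization be ample. Suppose that a principal submatrix of the reduced matrix is block diagonal, with $r$ blocks of order at most $b$, none of which has a step vector. Then every calm or Hölder sharp description with $k$ auxiliary variables and $p$ constraints satisfies*

$$\binom{p+k}{k}\ge\Big(1+\frac1{2b+1}\Big)^r .$$

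*Proof.* Call a finite nonempty family $\mathcal F$ of linear forms $\sigma(a,s)$ *separating* for a positive definite matrix $A$ if the function

$$\psi(a):=\max_{\sigma\in\mathcal F}\sigma(a,S_A(a))$$

has property (7). We write $\mathcal F(\xi)$ for the subfamily attaining the maximum at $a=\xi$.

*Step 1: a description gives a small separating family.* Theorem 3.2 provides a linear description (3) with at most $p$ rows. Fix $s=S_A(a)$ and dualize the minimization over $u$. The optimal value becomes

$$\max\{\langle c,s\rangle+\langle\lambda,Es-Da\rangle\mid\lambda\ge0,\ (E')^T\lambda=-c'\}.$$

The maximum is attained at a vertex of a polyhedron that does not depend on $a$. A vertex has at most $k$ nonzero entries and is determined by its support. By Lemma 3.3, the reduced matrix thus has a separating family with at most $\sum_{j\le k}\binom pj\le\binom{p+k}k$ members.

*Step 2: localization.* Let $\mathcal F$ be separating for $A$. Suppose that a point $\xi$ and an index set $J$ have the following property: for every $a$ supported in $J$,

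$$S_A(\xi+\varepsilon a)=S_A(\xi)+\varepsilon S_{A_{JJ}}(a)\qquad\text{for all small }\varepsilon>0.\tag{13}$$

Then, for small $\varepsilon$,

$$\psi(\xi+\varepsilon a)=\psi(\xi)+\varepsilon\psi_\xi(a),\qquad\psi_\xi(a):=\max_{\sigma\in\mathcal F(\xi)}\sigma(a,S_{A_{JJ}}(a)).$$

Apply (7) to $\xi+\varepsilon a'$ and $\xi+\varepsilon a''$, whose sum is $2\big(\xi+\frac\varepsilon2(a'+a'')\big)$. By homogeneity the terms at $\xi$ cancel, and we obtain (7) for $\psi_\xi$ and $A_{JJ}$. So $\mathcal F(\xi)$, restricted to the coordinates in $J$, is separating for $A_{JJ}$.

For any $J$, property (13) holds if $\xi$ equals $0$ on $J$ and $-1$ off $J$. We may therefore assume that $A$ itself is the block diagonal matrix of the statement. Then (13) also holds whenever $\xi$ is supported in the first block and $J$ consists of the other blocks.

*Step 3: counting.* Put $\rho:=1+1/(2b+1)$. We show by induction on $r$ that $\#\mathcal F\ge\rho^r$ for every separating family. The induction is similar in spirit to that of Kaibel and Weltge [7]. The case $r=0$ is trivial.

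The first block has no step vector. By Gordan's theorem, the origin lies in the convex hull of the vectors $A_{JJ}^{-1}e_i$, where $i\in J$ and $J$ lies in that block. Carathéodory's theorem and Lemma 3.3 give $q\le b+1$ defects

$$\delta^j=S_A(a'_j)+S_A(a_j'')-S_A(a_j'+a_j''),\qquad\delta^1+\dots+\delta^q=0,$$

with all $a_j',a_j''$ supported in the first block. If $\sigma\in\mathcal F(a_j')\cap\mathcal F(a_j'')$, then

$$\sigma(0,\delta^j)=\psi(a_j')+\psi(a_j'')-\sigma\big(a_j'+a_j'',S_A(a_j'+a_j'')\big)\ge\psi(a_j')+\psi(a_j'')-\psi(a_j'+a_j'')>0 .$$

Since the $\delta^j$ sum to zero, no $\sigma$ belongs to all $2q$ subfamilies $\mathcal F(a'_j),\mathcal F(a''_j)$. By Step 2 and the induction hypothesis, each of these has at least $\rho^{r-1}$ members. Double counting gives

$$(2q-1)\,\#\mathcal F\ge2q\,\rho^{r-1}.$$

As $2q/(2q-1)\ge\rho$, the proof is complete. □

**Theorem 4.3.** *Let $m\ge6$, and consider the beam (12) at $(\bar x,\bar y)=(0,0)$. Every description with $k$ auxiliary variables and $p$ constraints that is calm (in particular, one that satisfies VFCQ) or Hölder sharp obeys*

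$$(p+1)^k\ge\binom{p+k}k\ge\Big(\frac{14}{13}\Big)^{\lfloor(m+2)/8\rfloor}.$$

*In particular, $k=0$ is impossible. For $k=1$ there is a sharp description with $p=2^{O(m\log m)}$.*

*Proof.* The reduced matrix is $A_m$. The index sets $\{8j+1,\dots,8j+6\}$, $0\le j<\lfloor(m+2)/8\rfloor$, have mutual distance at least three. They therefore carry a block diagonal principal submatrix whose blocks equal $A_6$. Apply Proposition 4.1 and Theorem 4.2 with $b=6$. The last assertion follows from Theorem 3.6 and $\kappa(A_m)\le(m+1)^4$. □

By strong convexity, the original energy in (12) satisfies $\|y-S(x)\|\le L\gamma^{1/2}$. The theorem shows that a $C^2$ description below the stated size cannot improve the exponent $1/2$ in Definition 2.3 at all.

The bound is not peculiar to the rest position. Take $\bar y=e_1$ and $\bar x=A_me_1-e_2-e_3$. This point satisfies all hypotheses of [4, Th. 3.12], and its reduced matrix is $A_{m-3}$. So the lower bound holds there with $m-3$ in place of $m$.

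Finally, the exponential cost is not caused by ill-conditioning, and the dependence on $k$ in Theorem 4.2 is of the right order.

**Corollary 4.4.** *For every $\kappa_0>1$ there are a positive definite matrix $A^0$ with $\kappa(A^0)\le\kappa_0$ and constants $\rho,p_0>1$ with the following property. Let $A$ be the direct sum of $r$ copies of $A^0$, and let $1\le k\le r$. Then the least number $p$ of constraints in a calm description of $S_A$ at the origin with $k$ auxiliary variables satisfies*

$$k\big(\tfrac13\rho^{r/k}-1\big)\le p\le k\,p_0^{\lceil r/k\rceil}.$$

*Proof.* Take $A^0$ from the second part of Theorem 3.5, with a large power of $5$ as its order. The lower bound follows from Theorem 4.2 and $\binom{p+k}k\le(3(p+k)/k)^k$.

For the upper bound, let $\Phi$ be the function of Theorem 3.6 for $A^0$, written as a maximum of $p_0$ linear forms. Divide the blocks into $k$ nonempty groups of at most $\lceil r/k\rceil$ blocks each. Require $u_j$ to be at least the sum of $\Phi$ over the blocks of group $j$, which takes at most $p_0^{\lceil r/k\rceil}$ linear inequalities. Minimizing $u_1+\dots+u_k$ gives a strictly feasible linear description, and Theorem 3.2 applies. □

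## 5 Conclusions

Under the standing assumptions, the failure of VFCQ found in [4] does not extend to all descriptions of the lower level, since one auxiliary variable removes it locally (Th. 3.6). For ample parameterizations, it extends to all descriptions in the original variables exactly when the reduced matrix has no step vector (Th. 3.4). For the beam, it extends to all descriptions with $k\log(p+1)$ below a fixed multiple of $m$ (Th. 4.3).

The lower bounds concern partial calmness for all Lipschitz objectives at once (Prop. 2.4). They do not exclude small descriptions tailored to a single objective, or polynomial size once $k$ is of order $m/\log m$. For the beam with one auxiliary variable, a factor $\log m$ in the exponent remains between our two bounds.
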